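# The Score Accuracy Needed for Risk-Averse Fine-Tuning: An Exact Query Exponent for Gaussian Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing Conditional Value-at-Risk (CVaR) at level $\beta$ requires inputs from a tail of mass $\tau=1-\beta$. Kim et al. (2025) generate them by guiding a diffusion model with the loss of a pretrained model, and they analyze training under exact guided sampling. We bound the worst-case cost of such samples, over all algorithms, when the noise predictor has root-mean-square error $\eta$. We assume that the pretrained loss depends on linear features with a known sub-exponential law, and that the other coordinates have norm at most $D$. For large $D$, our lower and upper bounds are governed by the same one-sided polynomial approximation problem, of degree about $\log(1/\eta)/\log D$.

We solve this problem asymptotically for a squared standard Gaussian residual. Let $\tau\to0$ with $\eta\le\tau^4$ and $\eta=D^{-(\kappa+o(1))\log(1/\tau)}$. Suppose that $D$ is superpolylogarithmic and at most polynomial in $1/\tau$, and that the dimension lies between $2\log(1/\tau)$ and $\tau^{-o(1)}$. Then convex Lipschitz fine-tuning on the unit ball, to a small constant excess CVaR, takes $\tau^{-\Gamma(\kappa)+o(1)}$ score evaluations. Here $\Gamma(\kappa)=\sqrt{1-\kappa}-\kappa\operatorname{artanh}\sqrt{1-\kappa}$ for $\kappa<1$, and $\Gamma(\kappa)=0$ for $\kappa\ge1$. In this regime, no inverse-polynomial score accuracy permits a polynomial improvement over plain Monte Carlo.

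## 1 Introduction

Risk-averse training is expensive because the inputs that determine the objective are rare. At confidence level $\beta$, only a fraction $\tau=1-\beta$ of ordinary samples falls in the tail, and the sample complexity of convex CVaR minimization grows as $1/\tau$ (Levy et al., 2020).

The RAMIS framework of Kim et al. (2025) addresses this cost with a score-based generative model of the data law $p$. Given a pretrained model $\theta_0$, it steers generation toward $q(x)\propto\varphi(\ell(\theta_0;x))p(x)$. Its experiments use the weights $\varphi(\ell)=\ell$ and $\varphi(\ell)=\ell^2$, and its guidance uses one finite difference of the score. The authors report that a guided sample costs about 2.3 unguided ones. Their convergence theorem assumes exact samples from $q$, and they name guidance error as a limitation.

If a better guidance rule could deliver any $q$ at a small overhead, the factor $1/\tau$ would disappear from many fine-tuning problems. However, a score network is trained to be accurate only on average over noisy data. This raises the following question: *How much of the factor $1/\tau$ can any algorithm remove, given a score of this kind?*

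The answer depends on a separation of scales. Suppose that the features seen by the loss have unit scale, while the modes of the data lie at distance up to $D$. A diffusion selects its mode at noise level about $D$. At that level, the $j$-th moment of the features affects the noise predictor at order $D^{-j}$. An error $\eta$ can therefore erase all moments beyond order $\log(1/\eta)/\log D$. Our contributions make this precise.

**Lower Bound.** Suppose that $\eta$ is slightly larger than $D^{-(j+1)}$ and that logarithmically many extra coordinates are available. Then no sampler does substantially better than rejection from a polynomial envelope of degree $j$ (Theorem 1). This holds for every sub-exponential feature law and every weight on the features.

**Matching Algorithm.** For bounded weights satisfying a mild continuity condition, a particle method with higher-order finite differences attains the same error (Theorem 2). It needs $\eta$ to be smaller than $D^{-j}$ by explicit factors. Its query overhead is polynomial in the dimension and polylogarithmic in $D$.

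**Consequences for Fine-Tuning.** For a bounded squared residual, the accuracy needed for the weight $\ell^a$ scales with $D$ as $D^{-2a}$ (Corollary 1). For a Gaussian residual, in the regime stated in the abstract, we obtain the exact query exponent of CVaR fine-tuning (Theorem 3). This last lower bound covers all learners, including those that never attempt to sample from $q$.

## 2 Related Work

**Risk-Averse Learning and Importance Sampling.** Rockafellar and Uryasev (2000) gave the variational form of CVaR. Levy et al. (2020) determined its convex sample complexity under ordinary sampling, up to logarithms. Kim et al. (2025) bound the optimization noise once samples from $q$ are available. We also count the work needed to produce those samples.

**Provable Steering of Diffusion Models.** The closest work is that of Moitra et al. (2026). They sample linear exponential tilts by shifting the argument of the score, and extend this to low-rank positive quadratic rewards. A sequel (arXiv:2605.11361) treats low-dimensional convex rewards by rejection from an envelope of linear tilts. Both papers assume exact scores and leave the effect of score error open. We use their shift identity and the idea of an envelope.

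Gupta et al. (2024) prove cryptographic hardness of posterior sampling with many linear measurements. Xun et al. (2025) tolerate $L^4$ score error under log-concavity. Chidambaram et al. (2024) show that score error can derail one particular guidance rule. For unguided sampling, Xun and Price (2026) and Wang and Zhang (2026) study how query complexity depends on dimension and accuracy.

**Tools.** Derivatives of a denoiser determine posterior moments (Meng et al., 2021). Duality between moment constraints and polynomial envelopes is classical (Karlin and Studden, 1966), and moment matching is a standard source of oracle lower bounds (Diakonikolas et al., 2017). Our particle method is a form of splitting (Dean and Dupuis, 2009), related to twisted diffusion samplers (Wu et al., 2023). Its discretization analysis adapts Chen et al. (2023) and Benton et al. (2024). The Hermite estimates in Lemma 7 are of Plancherel–Rotach type (Szegő, 1975).

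**Scope of the Present Results.** The new element is that score accuracy determines a polynomial degree, with lower and upper bounds that meet. Degree zero corresponds to approximate rejection sampling (Block and Polyanskiy, 2023). The lower bounds are unconditional and already hold for one feature that is exactly Gaussian.

## 3 Preliminaries and Problem Formulation

Logarithms are natural, and $\mu(g)=\int g\,d\mu$. The symbol $\xi$ denotes an independent standard Gaussian vector. Universal constants $C$ may change between lines. A further universal constant $C_0$ is chosen sufficiently large in terms of them.

### 3.1 Score Models and Guided Sampling

Write an input as $X=(r,z)\in\mathbb R^k\times\mathbb R^{d-k}$, where the pretrained loss depends only on $r$. We write $y=(y^r,y^z)$ for the corresponding blocks of any vector.

**Assumption 1 (Two scales).** Under $p$, the features $r$ have a known law $\mu$ with $\mu(e^{\|r\|})\le3$, and $\|z\|\le D$ almost surely, where $D\ge2$. The joint law is otherwise arbitrary.

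Let $Y_t=tX+B_t$, where $B$ is a Brownian motion independent of $X\sim p$. Thus $Y_t/t$ is the input with Gaussian noise of variance $1/t$. By Tweedie's formula, the score is equivalent to the denoiser

$$m_t(y)=\mathbb E[X\mid Y_t=y]=\frac{\int x\,e^{\langle y,x\rangle-t\|x\|^2/2}\,dp}{\int e^{\langle y,x\rangle-t\|x\|^2/2}\,dp}.\tag{1}$$

**Assumption 2 (Score accuracy).** The available model $\hat m$ satisfies

$$t\,\mathbb E\|\hat m_t(Y_t)-m_t(Y_t)\|^2\le\eta^2\qquad\text{for all }t>0.$$

The left side is the excess mean-squared error of the usual noise predictor. A *query* evaluates $\hat m$ at any pair $(t,y)$. Algorithms may be adaptive and randomized, and all other computation is free. Our lower bounds also allow a query to request an exact draw from $p$.

A weight is a function $f\ge0$ on $\mathbb R^k$ with $\mu(f)=1$. In RAMIS, $f=\varphi(\ell(\theta_0;\cdot))/Z$. The target is $dq=f(r)\,dp$. To allow early stopping, we measure total variation (TV) error against $q_\sigma=q*\mathcal N(0,\sigma^2I)$, where $0<\sigma\le1$.

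### 3.2 Conditional Value-at-Risk

We use the representation of Rockafellar and Uryasev (2000):

$$\mathrm{CVaR}_\beta(\theta)=\min_\alpha\Phi(\theta,\alpha),\qquad \Phi(\theta,\alpha)=\alpha+\tau^{-1}\mathbb E_p(\ell(\theta;X)-\alpha)^+.\tag{2}$$

The minimum is attained at the $\beta$-quantile of the loss. Moreover, $\mathrm{CVaR}_\beta(\theta)\ge\mathbb E[\ell(\theta;X)\mid A]$ for every event $A$ of probability $\tau$.

## 4 Loss-Guided Generation via Polynomial Envelopes

Both bounds are expressed through

$$\mathcal E_j(N)=\inf\big\{\mu((f-w)^+):\ w\text{ a polynomial of degree at most }j,\ \mu(w)\le N\big\}.\tag{3}$$

This is the target mass left uncovered by the best polynomial envelope of mean at most $N$. The envelope may take negative values.

**Key Idea.** If $\mathcal E_j(N)$ is large, much of the target can be placed in one of $N$ modes whose feature moments agree through order $j$. An accurate score model can then force the algorithm to inspect the modes one at a time. If $\mathcal E_j(N)$ is small, the posterior mean of the envelope indicates which trajectories to multiply, and this mean can be computed from $j$ moments.

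### 4.1 Algorithm

Suppose that $f\le F$, and write the envelope as

$$w(r)=\sum_{l=1}^R\sum_{n=0}^jc_{ln}\langle v_l,r\rangle^n,\qquad\|v_l\|=1,\qquad W=1+\sum_{l,n}|c_{ln}|.\tag{4}$$

Powers of linear forms span the polynomials, so $R\le\binom{k+j}{j}$ always suffices. When $k=1$, take $R=1$. For $0<\epsilon\le1/2$, set

$$b=\frac{C_0}{\epsilon}\Big(j+\log\frac{dRFD}{\sigma}\Big),\qquad\gamma=b^{-9}d^{-2},\qquad T=\sigma^{-2}.$$

Use the grid $t_0=0$, $t_1=b^{-7}D^{-2}$, and $t_{i+1}=\min\{T,(1+\gamma)t_i\}$ for $i\ge1$. It ends at $t_K=T$, with $K\le3b/\gamma$. Let $M=\lceil b^4K\rceil$.

> **Algorithm 1** Splitting with a Polynomial Envelope
>
> **Input:** model $\hat m$, weight $f$, envelope $w$ with $\mu(w)\le N$
>
> 1. Place $M$ particles at $0$. Set $h_0=1$ and $\hat m_0=0$.
> 2. For $i=0,\dots,K-1$, apply Lines 3–5 independently to each particle $y$.
> 3. Move it to $y'=y+(t_{i+1}-t_i)\hat m_{t_i}(y)+\sqrt{t_{i+1}-t_i}\,\xi$.
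> 4. If $i+1<K$, let $h_{i+1}(y')$ be $\hat w_{i+1}(y')+1$ clipped to $[1,F]$. Otherwise let $h_K(y')=f((y')^r/T)$.
> 5. Replace it by $\mathrm{Poisson}(h_{i+1}(y')/h_i(y))$ particles at $y'$.
> 6. Return $y/T$ for a uniformly chosen final particle $y$. Return $0$ if there is none, or as soon as the budget of $b^{27}d^4RN$ queries would be exceeded.

**Line 4:** The number $\hat w_i(y)$ estimates $\mathbb E[w(r)\mid Y_{t_i}=y]$. For $j=0$, it is the constant $w$. For $j\ge1$, fix a direction $v=v_l$, padded with zeros. Equation (1) gives

$$G(u):=\mathbb E[e^{u\langle v,X\rangle}\mid Y_t=y]=\exp\int_0^u\psi,\qquad\psi(u):=\langle v,m_t(y+uv)\rangle.\tag{5}$$

Let $s=W^{-1/j}b^{-7}D^{-1}$. Evaluate $\langle v,\hat m_t(y+uv)\rangle$ at $u=0,s,\dots,(2j-1)s$, and interpolate by a polynomial of degree below $2j$. Let $\tilde\psi$ consist of its terms of degree below $j$. The derivatives at zero of $\exp\int_0^u\tilde\psi$ estimate the posterior moments through order $j$. Substituting these moments in (4) defines $\hat w_i$.

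### 4.2 Theoretical Analysis

**Theorem 1 (Lower bound).** *Let $j\ge0$, let $N\ge2$ be a power of two, and let $d\ge k+\log_2N$. Put $b_1=C_0(k+\log N+(j+1)\log D)$, and suppose that*

$$(b_1^6/D)^{j+1}\le\eta\le1.\tag{6}$$

*Fix any $\mu$ allowed by Assumption 1 and any weight $f$. For every algorithm making at most $Q$ queries, there are $p$ and $\hat m$ satisfying Assumptions 1 and 2 on which its TV error is at least*

$$\mathcal E_j(N)-\frac{Q+2}{N}.$$

**Theorem 2 (Upper bound).** *Suppose that Assumptions 1 and 2 hold, that $f\le F$, and that $\mathbb E|f(r+\sigma\xi)-f(r)|\le\epsilon\le1/2$. Let $w$ have the form (4), with $\mu(w)\le N$ and $N\ge1$. If*

$$\eta\le\big[d^2RFW^2b^{15}(b^{10}D)^j\big]^{-1},\tag{7}$$

*then Algorithm 1 makes at most $b^{27}d^4RN$ queries and has TV error at most*

$$\mu((f-w)^+)+C\epsilon.$$

Proofs appear in Appendix A.

**Remark 1 (A staircase in score accuracy).** Let $\eta=D^{-\omega}$ with $j<\omega<j+1$, and let $w$ attain (3) within $\epsilon$. Both (6) and (7) hold once $D$ exceeds a sufficiently large power, depending on $\omega$, of $dRFWN/(\epsilon\sigma)$. Under their remaining hypotheses, the theorems then identify $\mathcal E_j(N)$ as the minimax error at budget $N$. The identification is up to the stated query overhead and an additive $O(\epsilon+1/N)$. Each further power of $D$ in accuracy buys one degree.

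## 5 Applications to Risk-Averse Fine-Tuning

We consider two questions: *(i) What accuracy do the weights used in RAMIS require? (ii) What is the total cost of fine-tuning when the algorithm may be chosen freely?* Throughout this section, $k=1$ and $\ell(\theta_0;x)=r^2$.

### 5.1 Power Weights and Rare Modes

**Task Overview.** Let $\mu$ be supported on $[-1,1]$, and let $\varphi(\ell)=\ell^a$ for an integer $a\ge1$. Write $Z=\mu(r^{2a})>0$ and $\lambda=\log(dD/(\sigma Z))$.

**Corollary 1 (Accuracy needed for $\ell^a$).** *Under Assumptions 1 and 2, the following hold with positive constants $c_a,C_a$ depending only on $a$.*

1. *If $\eta\le c_aZ^3d^{-2}\lambda^{-15-20a}D^{-2a}$, then $C_ad^4\lambda^{27}$ queries achieve TV error $1/4$.*
2. *For every sufficiently small $\tau$, there is a $\mu$ with $\tau\le Z\le4\tau/3$ and the following property. If $d\ge1+\log_2(1/\tau)$ and $C_a\lambda^{12a}D^{-2a}\le\eta\le1$, then TV error $1/4$ requires $c_a\tau^{-1/a}$ queries in the worst case.*

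For $\varphi(\ell)=\ell$, the second bound has order $1/Z$. This is the number of unguided samples used by ordinary rejection sampling.

### 5.2 Fine-Tuning with a Gaussian Residual

**Task Overview.** Let $\mu=\mathcal N(0,1)$, which satisfies Assumption 1. The parameter $\theta$ ranges over the unit ball of $\mathbb R^d$, and $\theta_0=0$. On inputs with $\|z\|\le D$, the loss is

$$\ell(\theta;x)=r^2+\Delta(\theta;x),\qquad\Delta(0;x)=0.\tag{8}$$

The known function $\Delta$ is convex and 1-Lipschitz in $\theta$, and 1-Lipschitz in $x$. It may depend on every coordinate of $x$.

Fix $\varepsilon_0\in(0,1/4]$. Let $Q^*$ be the least positive query budget with which some algorithm guarantees

$$\mathbb E\,\mathrm{CVaR}_\beta(\hat\theta)-\min_{\|\theta\|\le1}\mathrm{CVaR}_\beta(\theta)\le\varepsilon_0$$

for all such losses and all $p,\hat m$ satisfying Assumptions 1 and 2. For $0<\kappa\le1$, define

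$$\Gamma(\kappa)=2\int_{\sqrt\kappa}^1\sqrt{x^2-\kappa}\,dx=\sqrt{1-\kappa}-\kappa\log\frac{1+\sqrt{1-\kappa}}{\sqrt\kappa}.\tag{9}$$

Extend $\Gamma$ continuously by $\Gamma(0)=1$ and $\Gamma(\kappa)=0$ for $\kappa>1$.

**Theorem 3 (Exact query exponent).** *Let $\tau\to0$ and $\Lambda=\log(1/\tau)$. Suppose that*

$$2\Lambda\le d\le\tau^{-o(1)},\qquad\frac{\log D}{\log\Lambda}\to\infty,\qquad D\le\tau^{-O(1)},\qquad\eta\le\tau^4,$$

*and that $\log(1/\eta)/(\Lambda\log D)\to\kappa\in[0,\infty)$. Then*

$$Q^*=\tau^{-\Gamma(\kappa)+o(1)}.$$

| $\kappa$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|---|
| $\Gamma(\kappa)$ | 1 | 0.767 | 0.537 | 0.266 | 0.088 | 0 |

**Remark 2 (Where the cost lies).** The proof shows that a constant number of exact guided samples would solve this problem, so the exponent comes entirely from generating them. Every accuracy $\eta=\tau^c$ with fixed $c\ge4$ gives $\kappa=0$. Such a model is accurate enough to reproduce the tail by rejection sampling. Nevertheless, fine-tuning with it requires $\tau^{-1+o(1)}$ queries in the worst case, even when the loss is linear in $\theta$.

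## 6 Discussion, Limitations of Work, and Future Directions

Polynomial weights and finite differences both appear in RAMIS. Carried to the order that the score accuracy permits, they attain the optimal exponent in Theorem 3. Improving that exponent requires a more accurate model or further assumptions on the data.

The bounds are worst-case statements for well-separated scales. They do not contradict the experiments of Kim et al. (2025), or their theorem, which assumes exact samples. Algorithm 1 uses a known feature law and exact arithmetic, and its polynomial overhead is far from practical. We have not determined the behavior between conditions (6) and (7) near an integer threshold, or the optimal dependence on dimension.

## A Technical Results

### A.1 Proof of Theorem 1

In this subsection, write $b=b_1$ and $n=\log_2N$. Then $k,n,j+1\le b$. Condition (6) gives $D\ge b^6$ and $\eta\ge e^{-b/C_0}$.

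**Lemma 1 (Duality).** *There is a function $g:\mathbb R^k\to[0,1]$ such that $\mu(fg)\ge\mathcal E_j(N)$ and $\mu(gw)=\mu(w)/N$ for every polynomial $w$ of degree at most $j$.*

*Proof.* On $L^1(\mu)$, define the sublinear functional

$$S(h)=\inf_{\deg w\le j}\{\mu((h-w)^+)+\mu(w)/N\}.$$

It is finite because $x^+\ge x/N$. By Hahn–Banach, some linear functional is dominated by $S$ and agrees with it at $f$. Since $S(h)\le\mu(h^+)$, this functional is $h\mapsto\mu(gh)$ with $0\le g\le1$. The bounds $S(\pm w)\le\pm\mu(w)/N$ give the moment identities.

It remains to check that $S(f)\ge\mathcal E_j(N)$. If $0\le\mu(w)\le N$, the expression in braces at $h=f$ is at least $\mathcal E_j(N)$. If $\mu(w)>N$, it exceeds $1$. If $\mu(w)<0$, it is at least $1-\mu(w)+\mu(w)/N\ge1$. Finally, $\mathcal E_j(N)\le1$. ∎

**The hard distributions.** The probability measures

$$\mu_1=Ng\mu,\qquad\mu_0=\frac N{N-1}(1-g)\mu$$

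have the same moments as $\mu$ through order $j$. Let $z_1,\dots,z_N$ be the points of $\{\pm D/\sqrt n\}^n$, padded with zeros. For $I\in\{1,\dots,N\}$, set $\nu_I=\mu_1$ and $\nu_i=\mu_0$ for $i\ne I$. Define

$$p_I=\frac1N\sum_i\nu_i\otimes\delta_{z_i}.$$

The feature marginal of $p_I$ is exactly $\mu$, so Assumption 1 holds.

**The hard score models.** Let $i(y)$ be the index whose signs agree with the first $n$ coordinates of $y^z$, with a fixed rule for ties. Let $m_t^\nu$ denote the denoiser of a law $\nu$, and put $t_*=b^2/D^2$.

- For $t\le t_*$, let $\hat m_t$ be the denoiser of $\mu\otimes\mathrm{Unif}\{z_1,\dots,z_N\}$.
- For $t>t_*$, let $\hat m_t(y)=\big(m_t^{\nu_{i(y)}}(y^r),\,z_{i(y)}\big)$.

**Lemma 2 (Accuracy).** *This model satisfies Assumption 2 for $p_I$.*

*Proof.* Each $\nu\in\{\mu,\mu_0,\mu_1\}$ satisfies $\nu\le N\mu$. Jensen's inequality gives

$$\nu(e^{2\|r\|/b})\le(3N)^{2/b}\le2,\tag{10}$$

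and hence $\nu(\|r\|^2)\le b^2$.

The Gaussian likelihood decreases in $\|r-y^r/t\|$. The posterior mean square of this distance is therefore at most its prior mean square, so $\|m_t^\nu(y^r)\|\le2\|y^r\|/t+b$. It follows that any two convex combinations of the vectors $(m_t^\nu(Y_t^r),z_i)$ are within

$$U_t=2D+2b+4\|Y_t^r\|/t$$

of each other. Both $m_t(Y_t)$ and $\hat m_t(Y_t)$ are such combinations, and

$$t(\mathbb EU_t^4)^{1/2}\le C(tD^2+k).\tag{11}$$

*Case $t>t_*$.* Put $v=tD^2/n\ge b$. Let $\pi$ be the posterior probability that $z\ne z_{i(Y_t)}$. Then $\mathbb E\pi\le ne^{-v/2}$ and $\|\hat m_t-m_t\|\le\pi U_t$. By Cauchy–Schwarz and (11),

$$t\,\mathbb E\|\hat m_t-m_t\|^2\le C\sqrt n\,e^{-v/4}(nv+k)\le e^{-b/8}\le\eta^2.$$

*Case $t\le t_*$.* The event $\|Y_t^r\|>b\sqrt t$ has probability at most

$$3e^{-b/2}+2^{k/2}e^{-b^2/16}\le e^{-b/3}.$$

By (11), it contributes at most $Cb^2e^{-b/6}\le\eta^2/2$ to the error.

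Now fix $y$ with $\|y^r\|\le b\sqrt t$, which is at most $1/b$. Expand

$$H(r)=e^{\langle y^r,r\rangle-t\|r\|^2/2}=\sum_{i\ge0}H_i(r)$$

into homogeneous polynomials, and put $x=b\sqrt t\|r\|$. For $r\ne0$, the entire function $u\mapsto e^{u\langle y^r,r\rangle-u^2t\|r\|^2/2}$ has modulus at most $3$ on $|u|=1/x$. Cauchy's estimate gives $|H_i(r)|\le3x^i$. Consequently, for every $l\ge0$,

$$\Big|H(r)-\sum_{i<l}H_i(r)\Big|\le7(2x)^le^{\|r\|/b}.\tag{12}$$

For $x\le1/2$, this follows by summing the tail of the series. For $x>1/2$, use $H\le e^{\|r\|/b}$ and $\sum_{i<l}3x^i\le6(2x)^l$.

Let $\vartheta=(2b^4/D)^{j+1}\le2/b$. Since $\|r\|^{j+1}\le b^{2(j+1)}e^{\|r\|/b}$, inequality (10) gives

$$\nu\big((2x)^{j+1}e^{\|r\|/b}\big)\le2\vartheta.$$

Apply (12) with $l=j+1$, and again with $l=j$ after multiplying by $\sqrt t\|r\|\le2x$. The polynomial terms cancel by moment matching, leaving

$$|\nu(H)-\mu(H)|\le28\vartheta,\qquad\sqrt t\,\|\nu(rH)-\mu(rH)\|\le28\vartheta.\tag{13}$$

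Also $\mu(H)\ge1/2$ by Jensen's inequality, while $\mu(H)$ and $\|\mu(rH)\|$ are at most $3$.

Let $a_i\propto e^{\langle y^z,z_i\rangle}$ sum to one. Then

$$m_t(y)=\frac{\sum_ia_i\big(\nu_i(rH),\,\nu_i(H)z_i\big)}{\sum_ia_i\nu_i(H)}.$$

Replacing every $\nu_i$ by $\mu$ gives $\hat m_t(y)$. Both denominators are at least $1/4$, and $\sqrt tD\le b$. Hence (13) and (6) yield

$$\sqrt t\,\|\hat m_t(y)-m_t(y)\|\le Cb\vartheta\le\eta/2.$$

Adding the two contributions proves the lemma. ∎

**Lemma 3 (Hiding).** *Let $I$ be uniform. The output of a $Q$-query algorithm can be coupled with a variable independent of $I$ so that they differ with probability at most $Q/N$.*

*Proof.* Run the algorithm for at most $Q$ queries with every $\nu_i$ replaced by $\mu_0$. Leave the answers for $t\le t_*$ unchanged. This run is independent of $I$.

Say that an evaluation at $(t,y)$ inspects $i(y)$. Implement an exact draw by choosing a uniform index $i$, which is inspected, and then drawing from $\nu_i\otimes\delta_{z_i}$. The real and modified runs agree until $I$ is inspected. The modified run inspects at most $Q$ indices. ∎

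To finish, let $E_I=\{x:i(x)=I\}$. By Lemma 3, the output lies in $E_I$ with probability at most $(Q+1)/N$, averaged over $I$. On the other hand, for every $I$,

$$q_\sigma(E_I)\ge\mu(fg)-ne^{-D^2/(2n)}\ge\mathcal E_j(N)-1/N.$$

Some $I$ therefore has the claimed TV error. ∎

### A.2 Proof of Theorem 2

Now $b$ is as in Section 4.1. Put $\delta=1/(bF)$, so that $F\delta\le\epsilon$. The choice of $C_0$ ensures that $KFe^{-b/8}\le\delta/100$.

Let $P$ be the law of $(Y_t)_{t\le T}$, and let $\mathcal F_i$ be its history through $t_i$. We also use $P$ and $\mathbb E$ for the joint law with $X$. Write

$$f_i=\mathbb E[f(r)\mid\mathcal F_i],\qquad w_i=\mathbb E[w(r)\mid\mathcal F_i].$$

We use the standard identities of stochastic localization (El Alaoui and Montanari, 2022). The posterior given the history depends only on $Y_t$. With $\Sigma_t=\mathrm{Cov}(X\mid Y_t)$ and $m_t=m_t(Y_t)$, there is a Brownian motion $B'$ in the filtration of $Y$ such that

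$$dY_t=m_t\,dt+dB'_t,\qquad dm_t=\Sigma_t\,dB'_t.$$

Let $\hat P$ be the path law with drift $\hat m_{t_i}(Y_{t_i})$ on $[t_i,t_{i+1})$, and let $\hat{\mathbb E}$ be its expectation. Its grid values follow Line 3. Both path laws are equivalent to Wiener measure. Let $\mathcal L_t$ be the density process of $\hat P$ with respect to $P$.

Norms with subscript $b$ or $2b$ are moment norms under $P$. Assumption 1 and the identity in law $t\|X-Y_t/t\|^2\sim\chi_d^2$ give

$$\|X\|_{2b}\le CbD,\qquad\|X-m_t\|_{2b}^2\le Cdb/t,\qquad\|\operatorname{tr}\Sigma_t\|_{2b}\le Cdb/t.\tag{14}$$

**Lemma 4 (Relative accuracy of unguided paths).** *The event $\Omega=\{\sup_{t\le T}|\log\mathcal L_t|<\epsilon\}$ has probability at least $1-\delta$ under both $P$ and $\hat P$.*

*Proof.* Let $J_t$ be the drift of $\hat P$ minus that of $P$. Girsanov's formula reads

$$\log\mathcal L_t=\int_0^t\langle J,dB'\rangle-\frac12\int_0^t\|J\|^2.$$

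We bound three contributions to $\int_0^T\|J\|^2$.

First, by (14), $\int_0^{t_1}\|m_t\|^2dt$ has $L^b$ norm at most $Cb^{-5}$.

Second, use the moment inequality $\|\int\Sigma\,dB'\|_{2b}^2\le2b\int\big\|\|\Sigma\|_F\big\|_{2b}^2\,dt$, which follows from Itô's formula and Hölder's inequality. Since $\|\Sigma\|_F\le\operatorname{tr}\Sigma$, it gives

$$\|m_t-m_{t_i}\|_{2b}^2\le Cd^2b^3\gamma/t_i\qquad(t_i\le t\le t_{i+1},\ i\ge1).$$

Thus $\sum_{i\ge1}\int_{t_i}^{t_{i+1}}\|m_t-m_{t_i}\|^2dt$ has $L^b$ norm at most $Cd^2b^3\gamma^2K\le Cb^{-5}$. By Markov's inequality, each of these first two quantities exceeds $b^{-4}$ with probability at most $e^{-b}$.

Third, $\sum_{i\ge1}(t_{i+1}-t_i)\|\hat m_{t_i}-m_{t_i}\|^2$ has mean at most $3b\eta^2$. By (7), it exceeds $b^{-4}$ with probability at most $\delta/10$.

Outside these events, $\int_0^T\|J\|^2\le b^{-3}$. The probability that this bound holds and the stochastic integral reaches absolute value $\epsilon/2$ is at most $2e^{-\epsilon^2b^3/8}\le2e^{-b/8}$. Hence $P(\Omega^c)\le\delta/2$.

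Finally, stop at the first time $|\log\mathcal L_t|=\epsilon$. Since $\mathcal L$ is continuous, $\hat P(\Omega^c)\le e^\epsilon P(\Omega^c)\le\delta$. ∎

**Lemma 5 (Slow growth).** *With $P$-probability at least $1-\delta$, we have $f_{i+1}\le2f_i+1$ for all $0\le i<K$.*

*Proof.* Let $\varrho$ be the density of the posterior at $t_{i+1}$ with respect to the posterior at $t_i$. Then

$$f_{i+1}\le2f_i+F\,P(\varrho(X)>2\mid\mathcal F_{i+1}).\tag{15}$$

Write $u=t_{i+1}-t_i$ and $Y_{t_{i+1}}-Y_{t_i}=uX+\sqrt u\,\xi$. Let $\mathbb E'$ average over a fresh draw $X'$ from the posterior at $t_i$. Bayes' rule gives

$$\varrho(X)^{-1}=\mathbb E'\exp\big(\sqrt u\langle X'-X,\xi\rangle-u\|X'-X\|^2/2\big).$$

By Jensen's inequality,

$$\log\varrho(X)\le\sqrt u\langle X-m_{t_i},\xi\rangle+\frac u2\mathbb E'\|X'-X\|^2.$$

By (14), $\sqrt u\|X-m_{t_i}\|_{2b}\le Cb^{-5/2}$. This includes $i=0$, where $m_0=\mathbb EX$. The right side of the last display therefore has $L^b$ norm at most $1/b$, so $P(\varrho(X)>2)\le e^{-b}$. By Markov's inequality and a union bound, the last term of (15) exceeds $1$ for some $i$ with probability at most $KFe^{-b}\le\delta$. ∎

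**Lemma 6 (Finite differences).** *With $P$-probability at least $1-\delta$, we have $|\hat w_i(Y_{t_i})-w_i|\le1$ for all $1\le i<K$.*

*Proof.* Assume $j\ge1$, since the case $j=0$ is exact.

*Error in the queried values.* Every node satisfies $0\le u\le bs\le\sqrt{t_1}$. The density of $Y_t+uv$ relative to $Y_t$ has second moment at most $e^{u^2/t}$. This is an equality conditionally on $X$, and mixing cannot increase it. By Cauchy–Schwarz and Assumption 2, each queried value has expected absolute error at most $\sqrt e\,\eta/\sqrt{t_1}\le\eta/s$.

There are at most $2jRK\le b^{12}d^2R$ such values along a path. With probability at least $1-\delta/2$, all their errors are at most $b^{14}d^2RF\eta/s$.

*Taylor remainder.* By Doob's inequality, with probability at least $1-3e^{-b/3}\ge1-\delta/2$, we have $\mathbb E[e^{\|r\|}\mid\mathcal F_i]\le e^{b/3}$ for every $i$. Work on both events from now on.

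For complex $|u|\le1/b$, Jensen's inequality gives $|G(u)-1|\le e^{1/3}-1<0.4$, so $|\log G(u)|\le1$. The $n$-th Taylor coefficient of $\psi=(\log G)'$ therefore has absolute value at most $(n+1)b^{n+1}\le b(2b)^n$. Hence the queried values differ from the degree-$(2j-1)$ Taylor polynomial of $\psi$ by at most

$$\nu=b^{14}d^2RF\eta/s+2b(2b^2s)^{2j}.$$

*Interpolation.* Apply Newton's forward formula to these errors. Their $n$-th difference has absolute value at most $2^n\nu$, and each coefficient of $\binom xn$ has absolute value at most $1$. In every degree below $j$, the coefficients of $\tilde\psi$ and $\psi$ thus differ by at most $\zeta=4^j\nu s^{1-j}$. The definition of $s$ and (7) give

$$3Wb^{2j}\zeta=3b^{14}d^2RFW^2\eta(4b^9D)^j+6bs\Big(\frac{16}{bD}\Big)^j\le1.\tag{16}$$

*Moments.* Through degree $j$, the function $\exp\int_0^u\tilde\psi$ agrees with $G(u)e^{E(u)}$, where the polynomial $E$ integrates these coefficient errors. On $|u|=1/b$, we have $|E|\le\zeta\le1$ and hence $|G(e^E-1)|\le3\zeta$. By Cauchy's estimate, the error in the $n$-th moment is at most $3\zeta\,n!\,b^n\le3\zeta b^{2j}$ for $n\le j$. Equations (4) and (16) finish the proof. ∎

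We now analyze the particles, first without the query cap. Put $e_0=\mu((f-w)^+)$. We may assume $e_0\le1$, since otherwise the error bound is trivial.

**Good paths.** Let $P^f=f_KP$ be the path law when $X\sim q$. Under $P^f$, the endpoint $Y_T/T$ has law $q_\sigma$. The continuity hypothesis and conditional Jensen's inequality give

$$\mathbb E|h_K-f_K|\le\epsilon.\tag{17}$$

Let $\mathcal G$ consist of the paths in $\Omega$ that satisfy

$$h_K\le2f_K,\qquad f_i\le(3/\epsilon)h_{i-1}\quad(1\le i\le K).\tag{18}$$

We claim that

$$P^f(\mathcal G^c)\le e_0+C\epsilon.\tag{19}$$

Since $P^f\le FP$, the exceptional events of Lemmas 4–6 have total $P^f$-probability at most $3\epsilon$. By (17), the first condition in (18) fails with $P^f$-probability at most $\epsilon$.

For the second condition, let $e_i=\mathbb E[(f-w)^+\mid\mathcal F_i]$. Let $\iota$ be the first index with $e_i>(1-\epsilon)f_i$. Optional stopping gives

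$$P^f(\iota\le K)=\mathbb E[f_\iota;\iota\le K]\le\frac{e_0}{1-\epsilon}\le e_0+2\epsilon.$$

If there is no such index, then $w_i\ge f_i-e_i\ge\epsilon f_i$ for all $i$. On the event of Lemma 6, it follows that $h_i\ge\max\{1,\epsilon f_i\}$ for $i<K$. Lemma 5 then gives the second condition in (18), proving (19).

**First moments.** For the analysis, attach a continuous Brownian increment to every move, so that each particle has an ancestral path. The offspring means telescope. Thus the generation-$i$ descendants of one initial particle have mean measure $h_i\hat P$ on paths through $t_i$.

Since $w^-\le(f-w)^+$, we have $\mu(w^+)\le N+1$. On the event of Lemma 6, $h_i\le w_i^++2$ for $i<K$. Together with Lemma 4 and (17), this gives

$$\hat{\mathbb E}h_i\le CN\quad(i<K),\qquad\hat{\mathbb E}h_K\le1+C\epsilon.\tag{20}$$

The expected number of queries is at most $CMK(1+2jR)N\le Cb^{25}d^4RN$. The cap therefore changes the output with probability at most $\epsilon$.

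**Second moments.** Fix a measurable set $E\subset\mathbb R^d$. Let $\Psi$ be the indicator of $\mathcal G\cap\{Y_T/T\in E\}$, and put $\lambda=\hat{\mathbb E}[h_K\Psi]$. By (17), (19), and $\mathcal L_T\ge e^{-\epsilon}$ on $\Omega$,

$$\lambda\ge q_\sigma(E)-e_0-C\epsilon.\tag{21}$$

Let $n_\Psi$ count the final descendants of one initial particle that have $\Psi=1$. Its mean is $\lambda$. Set $V_i=\hat{\mathbb E}[h_K\Psi\mid\mathcal F_i]$.

Classify ordered pairs of distinct descendants by the replacement at which they separate. Just before replacement $i$, particles have mean measure $h_{i-1}\hat P$. Each produces $(h_i/h_{i-1})^2$ ordered pairs of copies in expectation. Each copy independently has $V_i/h_i$ counted descendants in expectation. Therefore

$$\mathbb E[n_\Psi(n_\Psi-1)]=\sum_{i=1}^K\hat{\mathbb E}[V_i^2/h_{i-1}].$$

By the definition of $\mathcal G$,

$$V_i=\mathbb E[(\mathcal L_T/\mathcal L_{t_i})h_K\Psi\mid\mathcal F_i]\le2e^{2\epsilon}f_i\le6f_i.$$

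Also $V_i=0$ unless $f_i\le(3/\epsilon)h_{i-1}$. Hence $V_i/h_{i-1}\le18/\epsilon$, and

$$\mathrm{Var}(n_\Psi)\le\lambda(1+18K/\epsilon)\le CK/\epsilon.$$

**The output.** Let $S$ be the total number of final particles, and let $S_\Psi$ count those with $\Psi=1$. Since $M\ge K/\epsilon^4$, Chebyshev's inequality shows that $\mathcal A=\{S_\Psi\ge M(\lambda-\epsilon)\}$ has probability at least $1-C\epsilon$. If $\lambda>\epsilon$, then Cauchy–Schwarz and (20) give

$$\Pr(\text{output}\in E)\ge M(\lambda-\epsilon)\,\mathbb E[S^{-1};\mathcal A]\ge M(\lambda-\epsilon)\frac{\Pr(\mathcal A)^2}{\mathbb ES}\ge\lambda-C\epsilon.$$

The final bound is trivial when $\lambda\le\epsilon$. Combine it with (21), restore the cap, and take the supremum over $E$. ∎

### A.3 Proof of Corollary 1

For the first part, take $f(r)=\min\{r^{2a},1\}/Z$ and $w(r)=r^{2a}/Z$. These agree on the support of $\mu$. We have $N=R=1$, $F=1/Z$, and $W\le2/Z$. Fix a sufficiently small constant $\epsilon$. Since $f$ is $(2a/Z)$-Lipschitz, Theorem 2 applies at smoothing level $\min\{\sigma,\epsilon Z/(2a)\}$, with $j=2a$ and $b=O_a(\lambda)$. Adding Gaussian noise to reach level $\sigma$ cannot increase TV error.

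For the second part, put $u=\tau^{1/(2a)}$ and

$$\mu=(1-\tau)\,\mathrm{Unif}[-u,u]+\tau\,\mathrm{Unif}\{-1,1\}.$$

Then $\tau\le Z\le4\tau/3$. Suppose that $\deg w\le2a-1$ and $\mu((f-w)^+)\le1/2$. Symmetrizing $w$ preserves its mean and cannot increase this error. We may therefore assume that $w$ is even, of degree at most $2a-2$.

The atoms force $\tau w(1)\ge1/4$, and $\mu(w^-)\le1/2$ gives $\mu(|w|)\le\mu(w)+1$. Equivalence of norms for the polynomial $x\mapsto w(ux)$ on $[-1,1]$ gives $|w(1)|\le C_au^{2-2a}\mu(|w|)$. Hence $\mu(w)+1\ge c_a\tau^{-1/a}$.

Thus $\mathcal E_{2a-1}(N)\ge1/2$ for some power of two $N\le1/\tau$ of order $\tau^{-1/a}$. Theorem 1 applies with $b_1=O_a(\lambda)$ and forces $Q\ge N/4-2$. ∎

### A.4 Proof of Theorem 3

**Lemma 7 (Gaussian envelopes).** *Let $\mu=\mathcal N(0,1)$, $A=\{|r|\ge L\}$, and $f=\mathbf 1_A/\mu(A)$. Suppose that $L\to\infty$ and $2j/L^2\to\kappa'\in(0,1)$.*

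1. *We have $\mathcal E_j(N)\ge1/2$ for some power of two $N=e^{(\Gamma(\kappa')-o(1))L^2/2}$.*
2. *There is a polynomial $w\ge f$ of degree at most $j$ with $\mu(w)=e^{(\Gamma(\kappa')+o(1))L^2/2}$ and $\log W=O(L^2\log L)$.*

*Proof of 1.* Let $\psi_n$ be the Hermite functions, orthonormal in $L^2(dr)$. They satisfy $\psi_n''=V\psi_n$ with $V=r^2-2n-1$. They also satisfy $|\psi_n|\le1$ (Indritz, 1961).

On $r\ge\sqrt{2n+1}$, the function $(\psi_n')^2-V\psi_n^2$ has derivative $-V'\psi_n^2\le0$ and tends to zero. It is therefore nonnegative. On the same interval, $\psi_n^2$ is convex and tends to zero, so it is nonincreasing. These facts give $(\psi_n^2)'\le-2\sqrt V\psi_n^2$, and hence

$$|\psi_n(r)|\le\exp\Big(-\int_{\sqrt{2n+1}}^r\sqrt{x^2-2n-1}\,dx\Big).$$

For $n\le j$ and large $L$, the integrand is at least $1$ beyond $L$.

If $\deg w\le j$, then $w(r)e^{-r^2/2}/\sqrt{2\pi}=\sum_{n\le j}c_n\psi_n(r)$ with $|c_n|\le\mu(|w|)$. Integrating over both tails and using (9) gives

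$$\mu(|w|\mathbf 1_A)\le2(j+1)\exp\Big(-\frac{L^2}2\,\Gamma\Big(\frac{2j+1}{L^2}\Big)\Big)\mu(|w|).$$

If $\mu((f-w)^+)\le1/2$, the left side is at least $1/2$, and $\mu(|w|)\le\mu(w)+1$. This forces $\mu(w)\ge e^{(\Gamma(\kappa')-o(1))L^2/2}$ and proves the first claim.

*Proof of 2.* Let $m=\lfloor j/2\rfloor$, so that $4m<L^2$ for large $L$. For $n\le m$, put $x_n=(L+\sqrt{L^2-4n})/2$. This sequence decreases and satisfies $x_n=L-n/x_n$.

The monic Hermite polynomials obey $\mathrm{He}_{n+1}=r\,\mathrm{He}_n-n\,\mathrm{He}_{n-1}$. Induction gives $\mathrm{He}_{n+1}(r)/\mathrm{He}_n(r)\ge x_n$ for $r\ge L$. By parity, $|\mathrm{He}_m|\ge\Pi:=\prod_{n<m}x_n$ on $A$. Thus

$$w=\frac{\mathrm{He}_m^2}{\Pi^2\mu(A)}\ge f,\qquad\mu(w)=\frac{m!}{\Pi^2\mu(A)}.$$

Differentiating (9) gives $\Gamma'(v)=-\log\big((1+\sqrt{1-v})/\sqrt v\big)$. A Riemann sum, whose logarithmic singularity is monotone and integrable, now yields

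$$\log\frac{\Pi^2}{m!}=\frac{L^2}4\int_0^{\kappa'}\log\frac{(1+\sqrt{1-v})^2}{v}\,dv+o(L^2)=\frac{L^2}2\big(1-\Gamma(\kappa')+o(1)\big).$$

Since $\log\mu(A)=-L^2/2+o(L^2)$, the mean of $w$ is as claimed. The recurrence also shows that the absolute coefficients of $\mathrm{He}_m$ sum to at most $m!$. Hence $W\le1+(m!)^2/\mu(A)$. ∎

Let $\alpha_0$ satisfy $\mu(r^2\ge\alpha_0)=\tau$. The Gaussian tail asymptotic gives $\alpha_0\sim2\Lambda$ and, for each fixed $c$,

$$\mu(r^2\ge\alpha_0+c)/\tau\to e^{-c/2}.\tag{22}$$

**Upper bound.** Since $|\Delta|\le1$, we may restrict (2) to $|\alpha-\alpha_0|\le1$. Let $A=\{r^2\ge\alpha_0-2\}$, let $q=p(\cdot\mid A)$, and put

$$H_{\theta,\alpha}(x)=\big(\min\{r^2,\alpha_0+2\}+\Delta(\theta;x)-\alpha\big)^+.$$

This function lies in $[0,4]$, vanishes outside $A$, and is $O(\sqrt\Lambda)$-Lipschitz in $x$. Extend it to all inputs by projecting $z$ onto the ball of radius $D$. Up to a constant independent of $(\theta,\alpha)$,

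$$\Phi(\theta,\alpha)=\alpha+\frac{\mu(A)}\tau\,\mathbb E_qH_{\theta,\alpha}.\tag{23}$$

By (22), $\mu(A)/\tau\le3$ for small $\tau$.

Fix a small constant $\epsilon$ and take $\sigma=\tau^2$. Replacing $q$ by any law within TV distance $C\epsilon$ of $q_\sigma$ changes (23) uniformly by $O(\epsilon+\sigma\sqrt{d\Lambda})=O(\epsilon)$. The resulting objective is convex. Its domain has bounded diameter, and its stochastic subgradients are bounded by a universal constant. Averaged projected subgradient descent with $\lceil\epsilon^{-2}\rceil$ independent samples therefore has expected error $O(\epsilon)$ (Nemirovski et al., 2009). Choose $\epsilon$ so that the total excess CVaR is at most $\varepsilon_0$.

It remains to generate these samples by Theorem 2, with $f=\mathbf 1_A/\mu(A)$ and $F=1/\mu(A)\le1/\tau$. The continuity condition holds because $\mathbb E|f(r+\sigma\xi)-f(r)|\le C\sigma/\tau\to0$.

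If $\kappa=0$, take $j=0$ and $w=F$. Then $b=O(\Lambda)$, and (7) follows from $\eta\le\tau^4$. The cost is at most $\tau^{-1-o(1)}$.

If $\kappa>0$, fix $0<\kappa'<\min\{\kappa,1\}$ and take $j=\lfloor\kappa'\Lambda\rfloor$. Use the envelope of Lemma 7 with $L^2=\alpha_0-2$. Again $b=O(\Lambda)$, and the logarithm of the bracket in (7) is

$$j\log D+O(\Lambda\log\Lambda)=(\kappa'+o(1))\Lambda\log D.$$

Thus (7) holds for small $\tau$, and the cost is at most $\tau^{-\Gamma(\kappa')-o(1)}$. Let $\kappa'$ increase to $\min\{\kappa,1\}$.

**Lower bound.** Only $\kappa<1$ requires proof. Fix $\kappa<\kappa'<1$ and let $j=\lfloor\kappa'\Lambda\rfloor$. Apply Lemma 7 with $L^2=\alpha_0+1$. For the corresponding tail weight $f$, it gives

$$N=2^n=\tau^{-\Gamma(\kappa')+o(1)},\qquad\mathcal E_j(N)\ge1/2.$$

For small $\tau$, we have $d\ge n+1$. Also $b_1=O(\Lambda^2)$, so (6) holds because $\kappa'>\kappa$.

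Use the distributions $p_I$ and score models of Appendix A.1. For every $I$, use the same loss

$$\ell(\theta;x)=r^2-\langle\theta^z,z\rangle/D,$$

which has the form (8). Write $c_*=\mathrm{CVaR}_\beta(0)$, which does not depend on $I$.

Consider $\theta_I=(0,z_I/D)$. It lowers the loss in mode $I$ by $1$. By Lemma 1, that mode contains at least half the mass of $\{r^2\ge\alpha_0+1\}$. In any other mode $i$, the hinge $(\ell-\alpha_0)^+$ increases by at most

$$\frac{|\langle z_I,z_i\rangle|}{D^2}\,\mathbf 1\{r^2\ge\alpha_0-1\}.$$

The first factor has average at most $n^{-1/2}$ over all $i$, and $\mu_0\le2\mu$. Equations (2) and (22) give

$$\mathrm{CVaR}_\beta(\theta_I)\le\Phi(\theta_I,\alpha_0)\le c_*-\tfrac12e^{-1/2}+o(1).\tag{24}$$

Given $r^2\ge\alpha_0$, all modes other than $I$ are equally likely. Since $\sum_iz_i=0$, the conditional mean of $z$ is $cz_I$ for some $|c|\le1$. Hence every $\theta$ satisfies

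$$\mathrm{CVaR}_\beta(\theta)\ge c_*-|\langle\theta^z,z_I\rangle|/D.$$

If $\theta$ lies in the unit ball and is independent of a uniform $I$, the subtracted term has mean at most $n^{-1/2}$. By Lemma 3, the output of any $Q$-query learner therefore satisfies

$$\mathbb E\,\mathrm{CVaR}_\beta(\hat\theta)\ge c_*-n^{-1/2}-Q/N,\tag{25}$$

averaged over $I$.

For $Q\le N/100$, equations (24) and (25) leave an average excess of at least $\tfrac12e^{-1/2}-0.01-o(1)>1/4$. Hence $Q^*>N/100=\tau^{-\Gamma(\kappa')+o(1)}$. Letting $\kappa'$ decrease to $\kappa$ completes the proof. ∎
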